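# Long Planar Paths Identify Gaussian Fields with Separated Centres and a Common Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile sensors read a scalar field that is a sum of $p$ Gaussians of common width $\sigma$, with centres at least $h$ apart in a region of diameter $D$. We prove that, in the plane, the motion is sufficiently exciting once the set traced inside some square of side $r$ has length greater than $C(1+D/h)r$. The constant is absolute, so the shape of the paths, the positions of the centres and the value of $\sigma$ play no role. For quasi-uniform centres the threshold has order $\sqrt p\,r$. No family of $p$ analytic basis functions has a threshold of smaller order valid for all team sizes. The same condition determines the number of Gaussians, their centres and their weights when only $\sigma$, $h$ and the region are known. For positive weights, a distributed adaptive law on densities converges to them in time average, with no initial guess. Under a blockwise form of the condition and a speed limit, we bound the excitation level independently of $p$, in any dimension. The main tool is a rule of signs for the area of the zero set.

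## I. Introduction

A team of robots can map a concentration or radiation field by fitting a radial basis function model to the readings taken along its paths. The fitted parameters converge when the paths are sufficiently exciting, meaning that a certain time integral of the regressor is positive definite. This condition appears in adaptive coverage control [1], where the motion is chosen for another purpose and need not satisfy it.

Known geometric conditions tie the motion to the centres. In [2], [3], the input has to visit a neighbourhood of every centre. In [4], the starting point of this work, Abdul Razak, Sukumar and Chung steer the sensors through the centres and obtain convergence of the weights. When the centres are known only approximately, they obtain a bounded error. In [5], sampling along families of parallel lines is studied for Gaussians centred on $\mathbb Z^2$. Conditions involving only length per unit area are proved in [6], [7] for bandlimited fields, a class that contains no nonzero Gaussian network. For unknown centres, recovery is proved in [8] from samples on a square grid when the separation is large enough relative to the width. In [9], [10] it is proved for positive weights from tensor-product samples.

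We ask whether a sensor needs to know anything about the centres, or to follow any pattern. A path fails to be exciting exactly when it lies in the zero set of a nonzero network, so the question is how long such a zero set can be. Descartes' rule of signs along lines and Crofton's formula give the bound $Cpr$ in a square of side $r$. For centres on a square grid, coordinate lines improve this to $C\sqrt p\,r$, because many centres share a coordinate. For scattered centres that argument gives no gain, and we know of no earlier bound of order below $pr$. The covering estimates for exponential sums in [11] have constants that grow at least exponentially with $p$. The polynomial estimates for sigmoid networks in [12] use lattice weights.

Our results are the following. All of them assume a common width $\sigma$.

1. Suppose that in every cube of diameter less than $h$, one of the two signs of the weights occurs at most $m$ times. Then the zero set has area at most $C(n,m)(1+D/h)r^{n-1}$ in every cube of side $r$ in $\mathbb R^n$, whatever $\sigma$ is (Theorem 1).
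2. In the plane, for $h$-separated centres, any paths that trace a greater length are exciting (Propositions 1 and 2). For quasi-uniform centres this lowers $pr$ to the optimal order $\sqrt p\,r$.
3. If every block of the region holds its share of the path, measured at a finite resolution, and the speed is bounded, then the excitation level has a lower bound independent of $p$ and of the size of the region (Theorem 2).
4. The same paths identify unknown $h$-separated centres, with Lipschitz stability under the blockwise condition (Theorem 3). For positive weights and a connected communication graph, a distributed adaptive law finds them (Theorem 4).

Several ideas in the proofs are borrowed. Lemma 1 is an inequality of Ingham type [13], proved with the nonnegative vanishing polynomials familiar from super-resolution [9]. Bounding a zero set by summing local growth rates follows Donnelly and Fefferman [14], and the use of covering numbers follows [11]. Comparing an exponential sum with its largest term is standard for amoebas and tropical varieties [15], [16]. The lower bound is the bisection argument of Gromov and Guth [17], and the Lyapunov function in Theorem 4 comes from mirror descent on measures [18]. The new step is to show that the sum of the local growth rates is proportional to the boundary area of the cube, even when nearby terms cancel to arbitrary precision.

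Section II states the problem. Section III proves the bound on zero sets and applies it to one sensor. Section IV treats a network of sensors, and Section V treats unknown centres. Section VI gives examples and lower bounds, and Section VII concludes.

## II. Preliminaries and Problem Statement

We work in $\mathbb R^n$ with $n\ge2$. Superscripts denote vector components, and $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ are the usual norms. Cubes are closed and parallel to the axes. A set is $\varepsilon$-separated if its points are at mutual distance at least $\varepsilon$. Hausdorff measure is written $\mathcal H^{n-1}$. The letter $C$ denotes constants that depend only on $n$ and on the integer $m$ below.

Let $\mathcal Q$ be a cube of diameter $D$, and put $\mathcal K_x(c)=\exp(-|x-c|^2/\sigma^2)$.

**Assumption 1.** The field is
$$\phi(x)=\sum_{j=1}^p a^j\,\mathcal K_x(c_j)=\mathcal K(x)^\top a,\tag{1}$$
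where $\sigma$ is known and the centres $c_j\in\mathcal Q$ are $h$-separated.

The centres are called quasi-uniform when $D/h$ is at most a fixed multiple of $p^{1/n}$.

There are $N$ sensors with continuous trajectories $x_i:[0,T]\to\mathbb R^n$, and sensor $i$ reads $\phi(x_i(t))$. Let $\mathcal P$ be the set of all visited points. Its length counts a retraced portion only once. The motion is *exciting* if
$$\mathcal S_T=\sum_{i=1}^N\int_0^T\mathcal K(x_i(t))\mathcal K(x_i(t))^\top dt\tag{2}$$
is positive definite.

To compare fields with different centres, we use finite real measures $\mu$ of compact support and put
$$\phi_\mu(x)=\int\mathcal K_x\,d\mu,\qquad \mathcal J(\mu)=\sum_{i=1}^N\int_0^T\phi_\mu(x_i(t))^2dt.\tag{3}$$
A *network* is a measure $\mu=\sum_j a^j\delta_{c_j}$, and then $\mathcal J(\mu)=a^\top\mathcal S_Ta$.

**Definition 1.** Let $m\ge1$. A measure is of *class $(m,h)$* if, from every cube of diameter less than $h$, one can delete at most $m$ points so that the measure is nonnegative or nonpositive on the rest of the cube.

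**Remark 1.** The following are of class $(1,h)$:

- an $h$-separated network;
- the difference of two such networks, however close the centres of one are to those of the other;
- the difference of an arbitrary nonnegative measure and such a network.

Multiplication by a nonnegative continuous function preserves each class.

We need a local size of $\mu$ that accounts for cancellation. For a smooth complex function $f$ and a cube $I$, let
$$\|f\|_I=\sum_{|\alpha|\le2m}\frac1{\alpha!}\sup_I|\partial^\alpha f|,$$
and write $\|f\|$ when the suprema are over $\mathbb R^n$. These norms are submultiplicative. Put $\ell=h/(43\sqrt n)$ and $I_k=k+[-1,1]^n$ for $k\in\mathbb Z^n$. Define
$$[\mu]_k=\sup\Big\{\Big|\int f(c/\ell)\,d\mu(c)\Big|:\ \operatorname{supp}f\subset I_k,\ \|f\|\le1\Big\},\qquad \|\mu\|_*^2=\sum_k[\mu]_k^2.\tag{4}$$
Fix a smooth $\chi\ge0$ supported in $(-1,1)^n$ whose translates $\chi_k=\chi(\cdot-k)$ sum to one. For every smooth $f$,
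$$\Big|\int f(c/\ell)\,d\mu\Big|\le\sum_k\|\chi_kf\|\,[\mu]_k,\qquad [f(\cdot/\ell)\mu]_k\le\|f\|_{I_k}[\mu]_k.\tag{5}$$
For an $h$-separated network, each cube $\ell I_k$ contains at most one centre. Testing with a fixed bump equal to one on $k+[-\frac12,\frac12]^n$ gives
$$|a|\le C\|\mu\|_*.\tag{6}$$

We use Lelong's inequality [19]. If $g\not\equiv0$ is entire on $\mathbb C^n$ and $g(w)=0$, then the positive measure $\Delta\log|g|$ gives mass at least $t^{2n-2}/C$ to the open ball of radius $t$ about $w$.

## III. Single Mobile Sensor

We first bound the set on which a field can be very small. Substitute $c=\ell c'$ and $x=\sigma^2x'/(2\ell)$. Then
$$\mathcal K_x(c)=e^{-|x|^2/\sigma^2}\,e^{c'\cdot x'}\,e^{-|c|^2/\sigma^2}.$$
We discard the first factor, absorb the last into $\mu$, and drop the primes. In these *normalized variables* $\ell=1$, and we study
$$F(z)=\int e^{c\cdot z}d\mu(c),\qquad z\in\mathbb C^n.$$
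For real $x$, write $\mu_x=e^{c\cdot x}\mu$.

A measure of class $(m,h)$ becomes *admissible*: on each cube of side $42$ it has one sign after at most $m$ points are deleted. An admissible measure supported in $I=[-21,21]^n$ is called a *cluster*. Lemmas 1–5 use the normalized variables.

### A. Local estimates

**Lemma 1.** *For every cluster $\nu$ and smooth $f$,*
$$\Big|\int f\,d\nu\Big|\le C\|f\|_I\max_{|\alpha|\le2m}\Big|\int c^\alpha d\nu\Big|.\tag{7}$$
*There is $A=A(n,m)\ge2$ such that every admissible $\nu$ satisfies*
$$\max_k[\nu]_k\le C\max_{y\in[-A,A]^n}\Big|\int e^{ic\cdot y}d\nu\Big|.\tag{8}$$

*Proof.* Let the cluster have one sign off $d_1,\dots,d_m\in I$, and put $\Pi(c)=\prod_j|c-d_j|^2$. Apply the identity
$$g(c)=g(d)+\sum_i(c^i-d^i)\int_0^1\partial_ig(d+t(c-d))\,dt$$
to $f$, and then repeatedly to the integrals it produces, with $d=d_1,d_1,\dots,d_m,d_m$ in turn. This gives a polynomial $P$ of degree less than $2m$, with coefficients at most $C\|f\|_I$, such that $|f-P|\le C\|f\|_I\Pi$ on $I$. Since $\int\Pi\,d|\nu|=|\int\Pi\,d\nu|$, we obtain (7).

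For (8), let $E=\max_k[\nu]_k$. After an integer translation, $E=[\nu]_0$. Fix a smooth $\omega\ge0$ supported in $I$ and equal to one on $I_0$, and put $g_\alpha=c^\alpha\omega$. Applying (7) to $\omega\nu$ gives
$$E\le C\max_{|\alpha|\le2m}\Big|\int g_\alpha\,d\nu\Big|.$$
Multiply the Fourier transform of $g_\alpha$ by the $A$-dilate of a fixed smooth cutoff that is supported in $[-1,1]^n$ and equals one near the origin. The resulting functions $g_{\alpha,A}$ tend to $g_\alpha$ in the Schwartz topology as $A\to\infty$. By (5),
$$\Big|\int(g_\alpha-g_{\alpha,A})\,d\nu\Big|\le E\sum_k\|\chi_k(g_\alpha-g_{\alpha,A})\|=o(1)E,$$
uniformly in $\nu$. Fix $A$ so large that this term can be absorbed. Fourier inversion bounds $|\int g_{\alpha,A}\,d\nu|$ by the right side of (8). ∎

**Lemma 2.** *Let $g$ be entire, with $|g|\le1$ for $|z|_\infty\le4A$ and $\max_{|z|_\infty\le A}|g|\ge e^{-M}$. Let $0<\varepsilon\le1$. Every $\varepsilon$-separated subset $X$ of $\{x\in[-1,1]^n:|g(x)|\le e^{-1/\varepsilon}\}$ has at most $CM\varepsilon^{1-n}$ points.*

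*Proof.* First let $v\ge0$ be superharmonic on the disc $|\zeta|<4A$. For complex $|w|\le2A$ and real $|y|\le1$,
$$\int_{-2}^2v(t+iy)\,dt+(-\Delta v)(\{|\zeta|\le2A\})\le Cv(w).\tag{9}$$
By the Riesz decomposition, it suffices to check this for nonnegative harmonic functions and for Green functions. Harnack's inequality covers the former, and also Green functions with pole outside $|\zeta|\le3A$. For the remaining poles, the left side is bounded above and $v(w)$ is bounded below.

Put $u=-\log|g|$, and take $z_0$ with $|z_0|_\infty\le A$ and $u(z_0)\le M$. Using (9) in each variable in turn,
$$\int_{[-2,2]^n}u(x+iy)\,dx\le CM\qquad(|y|_\infty\le1).\tag{10}$$

Consider the slab $\Sigma=\{x+iy:|x|_\infty\le2,\ |y|_\infty\le\varepsilon\}$. The measure $-\Delta u$ is the sum of the $n$ positive measures $-\Delta_{z^j}u$. For each $j$, fix the other variables and bound the mass in $z^j$ by (9), averaged over $w\in[-2,2]$. Integrating over the other variables and using (10) gives
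$$(-\Delta u)(\Sigma)\le CM\varepsilon^{n-1}.$$

Suppose that $x\in X$ is within $\varepsilon/4$ of a complex zero of $g$. By Lelong's inequality, the open complex ball of radius $\varepsilon/2$ about $x$ has mass at least $\varepsilon^{2n-2}/C$. These balls are disjoint and lie in $\Sigma$, so there are at most $CM\varepsilon^{1-n}$ such points.

For any other $x\in X$, the function $u$ is nonnegative and harmonic on the complex ball of radius $\varepsilon/4$ about $x$, and $u(x)\ge1/\varepsilon$. By Harnack's inequality, the real ball of radius $\varepsilon/8$ contributes at least $\varepsilon^{n-1}/C$ to (10) with $y=0$. The same count follows. ∎

### B. Changes of the dominant term

Let $\mu\ne0$ be admissible. The set $\mathcal I=\{k:[\mu]_k>0\}$ is finite and nonempty. Let $R\ge1$ bound its diameter in $|\cdot|_\infty$. By (5),
$$[e^{c\cdot w}\mu_x]_k\le e^{k\cdot\operatorname{Re}w+2|w|_1}[\mu_x]_k\qquad(w\in\mathbb C^n).\tag{11}$$
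Hence the functions $\psi_k(x)=\log[\mu_x]_k$, $k\in\mathcal I$, are finite and satisfy
$$|\psi_k(x+w)-\psi_k(x)-k\cdot w|\le2|w|_1\qquad(w\in\mathbb R^n).\tag{12}$$
Put $U=\max_{k\in\mathcal I}\psi_k$, and let $\kappa(x)$ be the lexicographically first maximizing index. For a step $H>0$, define
$$b_i(x)=\frac{U(x+He_i)-2U(x)+U(x-He_i)}H,\qquad b=\max_ib_i,$$
where $e_i$ are the coordinate vectors.

The function $U$ need not be convex. Its large second differences nevertheless add up as they would for a convex function.

**Lemma 3.** *We have $-4\le b\le R+4$ and*
$$\psi_k(x)\le U(x)+H\big(b(x)+4-|k-\kappa(x)|_\infty\big)\qquad(k\in\mathcal I).\tag{13}$$
*For every cube $B$ of side $r$,*
$$\int_{B\cap\{b>16\}}b\,dx\le2nH(R+4)r^{n-1}.\tag{14}$$
*The same holds when $U,\kappa,b$ are formed from any nonempty subset of $\mathcal I$.*

*Proof.* Only (12) is used, which gives the last assertion. Choose $e=\pm e_i$ with $(k-\kappa(x))\cdot e=|k-\kappa(x)|_\infty$. Then
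$$U(x+He)\ge\psi_k(x)+Hk\cdot e-2H,\qquad U(x-He)\ge U(x)-H\kappa(x)\cdot e-2H.$$
Adding these gives (13). The choice $k=\kappa(x)$ gives $b\ge-4$.

For $t>0$, (12) also gives
$$\kappa^i(x)-2\le\frac{U(x+te_i)-U(x)}t\le\kappa^i(x+te_i)+2.\tag{15}$$
In particular $\kappa^i(x)\le\kappa^i(x+te_i)+4$.

Fix $x$ and $i$. Let $s_j$ be the difference quotient of $U$ between $x+jHe_i$ and $x+(j+1)He_i$, so that $b_i(x+jHe_i)=s_j-s_{j-1}$. All the $s_j$ lie in an interval of length $R+4$, whence $b\le R+4$. By (15), $s_l\le s_j+8$ whenever $l\le j$.

Put $S_j=\sup_{l\le j}s_l$. If $s_j-s_{j-1}>16$, then
$$S_j-S_{j-1}\ge s_j-s_{j-1}-8\ge\tfrac12(s_j-s_{j-1}).$$
The sequence $S_j$ is nondecreasing, so the increments $s_j-s_{j-1}$ that exceed $16$ have sum at most $2(R+4)$. Integrate over the offset in $[0,H)$ and over the other $n-1$ coordinates, and sum over $i$. This proves (14). ∎

**Lemma 4.** *Let $0<|v|_1\le1$, and let $W$ be a Borel subset of a cube $B$ of side $r$. Suppose that each progression $x+\mathbb Zv$ contains at most $M$ points of $W$ with any given value of $\kappa$. Then $\operatorname{vol}W\le CMRr^{n-1}$.*

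*Proof.* Split $\mathcal I$ into its residue classes modulo $45\mathbb Z^n$. For a nonempty class $\mathcal I'$, form $U',\kappa',b'$ with $H=2$, and put
$$Z'=\{x\in B:\ x+v\notin B\ \text{ or }\ \kappa'(x+v)\ne\kappa'(x)\}.$$
Suppose that $k=\kappa'(x+v)\ne\kappa'(x)$, and let $d=|k-\kappa'(x)|_\infty\ge45$. By (12), $\psi_k(x)\ge U'(x)-d-4$. Comparison with (13) gives $d\le2b'(x)+12$, so $b'(x)>16$. Thus (14) yields $\operatorname{vol}Z'\le CRr^{n-1}$.

If $\kappa(x)\in\mathcal I'$, then $\kappa'(x)=\kappa(x)$. For each value $k\in\mathcal I'$ that $\kappa$ takes on a progression within $B$, the last point of that progression in $B$ with $\kappa'=k$ belongs to $Z'$. Therefore
$$\#\big(W\cap(x+\mathbb Zv)\big)\le M\sum_{\mathcal I'}\#\big(Z'\cap(x+\mathbb Zv)\big).$$
Integrate over a fundamental domain of $\mathbb R^n/\mathbb Zv$. ∎

The next lemma handles cancellation inside one cluster.

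**Lemma 5.** *There are $\theta>0$ and a finite set $\mathcal V$ of vectors with $0<|v|_1\le1$, depending only on $n$ and $m$, with the following property. Let $\nu$ be a cluster with $[\nu]_0>0$, and let $G(z)=\int e^{c\cdot z}d\nu$. Then*
$$\{x\in\mathbb R^n:|G(x)|\le\theta[\nu_x]_0\}\subset\bigcup_{v\in\mathcal V}W_v(\nu),$$
*where the Borel set $W_v(\nu)$ has at most $12m+9$ points on each progression $x+\mathbb Zv$.*

*Proof.* Let $\mathcal V$ be the grid $\{1,\dots,2m+1\}^n$ divided by $n(2m+1)$. Let $W_v(\nu)$ consist of those $x$ for which $f(t)=G(x+tv)$ is nonconstant and $ff'$ has a zero in $[-1,1]$.

Write $f(t)=\int e^{t\xi}d\tau(\xi)$, where $\tau$ has one sign off points $\xi_1,\dots,\xi_m$. Put $P(\xi)=\xi^2\prod_j(\xi-\xi_j)^2$. If $P\tau\ne0$, then $P(d/dt)f$ never vanishes. Rolle's theorem then allows $f$ at most $2m+2$ real zeros, and $f'$ at most $2m+1$. If $P\tau=0$ and $f$ is nonconstant, then $f$ and $f'$ are nonzero exponential sums with at most $m+1$ terms, and each has at most $m$ zeros. So $ff'$ has at most $4m+3$ zeros, and each accounts for at most three points of the progression.

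Suppose that no $\theta$ works. Since $\nu_x$ is again a cluster, there are clusters $\nu^{(l)}$ with
$$[\nu^{(l)}]_0>0,\qquad |G_l(0)|\le[\nu^{(l)}]_0/l,\qquad 0\notin\bigcup_vW_v(\nu^{(l)}).$$
By (7) we may normalize so that $\max_{|\alpha|\le2m}|\partial^\alpha G_l(0)|=1$. Then (7) gives $G_l(0)\to0$ and $|G_l(z)|\le Ce^{22|z|_1}$. A subsequence converges locally uniformly to an entire function $G_\infty$ that has a nonzero Taylor coefficient of order at most $2m$.

For $v\in\mathcal V$, the function $|G_l(tv)|$ is monotone on $[-1,1]$. It is therefore at most $|G_l(0)|$ on one half of that interval. Hence $G_\infty$ vanishes on $\mathbb Rv$, and each homogeneous Taylor component of $G_\infty$ vanishes on $\mathcal V$. A polynomial of degree at most $2m$ that vanishes on this grid is zero, which is a contradiction. ∎

### C. A rule of signs for the zero set

The following statement is in the original variables.

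**Theorem 1.** *There is $C_0=C_0(n,m)$ with the following property. Let $\sigma>0$, and let $\mu\ne0$ be of class $(m,h)$ with support of diameter at most $D$. Let $B$ be any cube of side $r$, and let $0<\varepsilon\le\min(r,\sigma^2/h)$. Then every $\varepsilon$-separated subset of*
$$\Big\{x\in B:\ |\phi_\mu(x)|\le e^{-C_0\sigma^2/(h\varepsilon)}\max_k[\mathcal K_x\mu]_k\Big\}\tag{16}$$
*has at most $C_0(1+D/h)(r/\varepsilon)^{n-1}$ points. Moreover,*
$$\mathcal H^{n-1}\big(\{\phi_\mu=0\}\cap B\big)\le C_0(1+D/h)\,r^{n-1}.\tag{17}$$

*Proof.* Pass to the normalized variables. Then $\varepsilon\le\min(1,r)$, and we may take $R=43\sqrt nD/h+2$. Let $X\subset B$ be $\varepsilon$-separated, with $|F|\le e^{-K/\varepsilon}e^U$ on $X$. We show that $\#X\le CR(r/\varepsilon)^{n-1}$ if the constant $K$ is large enough. This is the first assertion. Taking maximal separated subsets of the zero set and letting $\varepsilon\to0$ then gives (17), after enlarging $C_0$.

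Fix $H\ge4nA+1$, depending only on $n$ and $m$, such that
$$\|\chi\|\sum_{l\in\mathbb Z^n,\ |l|_\infty\ge21}e^{-H(|l|_\infty-20)}\le\theta/2.\tag{18}$$

*Step 1: local growth.* Put $C_1=\|\chi\|\sum_le^{-|l|_\infty}\ge1$, and for real $x$ define
$$g_x(w)=\frac{F(x+w)\,e^{-\kappa(x)\cdot w}}{C_1e^{U(x)+H(b(x)+6)}}.$$
If $|w|_\infty\le4A$, then $|w|_1\le H-1$. So (11) and (13) give
$$[e^{c\cdot w}\mu_x]_k\,|e^{-\kappa(x)\cdot w}|\le e^{U(x)+H(b(x)+6)-|k-\kappa(x)|_\infty}.$$
Summing over $k$ and using (5), we get $|g_x(w)|\le1$ on this polydisc. Taking the maximum over $k$ instead gives
$$|g_x(w)|\le|F(x+w)|\,e^{-U(x+w)}\qquad(w\in[-1,1]^n).\tag{19}$$
Finally, (8) applied to $\mu_x$, together with $b+6\ge2$, gives
$$\max_{|w|_\infty\le A}|g_x(w)|\ge e^{-C(b(x)+6)}.\tag{20}$$

*Step 2: points where one cluster dominates.* Put
$$W=\{x:\ b(x)\le16,\ |F(x)|\le\tfrac\theta2e^{U(x)}\}.$$
For $k\in\mathcal I$, let $\nu^k$ be the translate by $-k$ of $\sum_{|l-k|_\infty\le20}\chi_l\mu$, and let $G^k(z)=\int e^{c\cdot z}d\nu^k$. The measure $\nu^k$ is a cluster, and $e^{k\cdot x}[\nu^k_x]_0=[\mu_x]_k$.

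Let $x\in W$ and $k=\kappa(x)$. By (13) and (18),
$$|F(x)-e^{k\cdot x}G^k(x)|\le\tfrac\theta2e^{U(x)}.$$
Hence $|G^k(x)|\le\theta[\nu^k_x]_0$, and Lemma 5 puts $x$ in $W_v(\nu^{\kappa(x)})$ for some $v\in\mathcal V$. Apply Lemma 4 for each $v$ and combine with (14). The function
$$M=b\,\mathbf 1_{\{b>16\}}+\mathbf 1_W$$
then satisfies, for every cube $B'$ of side $r'$,
$$\int_{B'}M\,dx\le CR\,(r')^{n-1}.\tag{21}$$

*Step 3: the case $r\ge1$.* We claim that, for a constant $t_0\in(0,1]$ and every $x$,
$$\#\big(X\cap(x+[-t_0,t_0]^n)\big)\le CM(x)\,\varepsilon^{1-n}.\tag{22}$$
If $M(x)>0$, then $b(x)+6\le22M(x)$. The claim follows from Lemma 2, (19) and (20), provided $K\ge1$.

If $M(x)=0$, then $|g_x(0)|>2\theta'$, where $\theta'=\theta/(4C_1e^{22H})$. By Cauchy's estimates, $|g_x|>\theta'$ on $[-t_0,t_0]^n$ for a suitable constant $t_0$. If $e^{-K}\le\theta'$, then (19) shows that the set in (22) is empty.

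Integrate (22) over the cube of side $3r$ concentric with $B$. By (21), $(2t_0)^n\#X\le CRr^{n-1}\varepsilon^{1-n}$.

*Step 4: the case $r<1$.* If $R\ge r/\varepsilon$, the packing bound $\#X\le C(r/\varepsilon)^n$ suffices. So assume $R/r<1/\varepsilon$.

Let $x$ be the centre of $B$, and put $\Phi(t)=\log\max_{|w|_\infty\le t}|g_x(w)|$. By Hadamard's three circles theorem, $\Phi$ is convex in $\log t$. We have $\Phi(4A)\le0$, and $\Phi(A)\ge-CR$ by (20). Therefore
$$\Phi(4Ar)-\Phi(Ar)\le CR,\qquad \Phi(4Ar)\ge\Phi(Ar)\ge-CR\Big(1+\log\frac1r\Big)\ge-\frac C\varepsilon.$$
The function $g(w)=e^{-\Phi(4Ar)}g_x(rw)$ thus satisfies the hypotheses of Lemma 2 with $M=CR$. On the $(\varepsilon/r)$-separated set $(X-x)/r$, (19) gives $|g|\le e^{(C-K)/\varepsilon}\le e^{-r/\varepsilon}$ for large $K$. Lemma 2 completes the proof. ∎

### D. Excitation by length

**Assumption 2 (length).** The dimension is $n=2$, and for some square $B$ of side $r$,
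$$\mathcal H^1(\mathcal P\cap B)>C_0(2,1)\,(1+D/h)\,r.$$

The square may have any size and position. Consider the estimator of [4], with $\Lambda(0)=0$, $\lambda(0)=0$ and a symmetric positive definite gain $\Gamma$:
$$\dot\Lambda=\mathcal K(x)\mathcal K(x)^\top,\qquad\dot\lambda=\mathcal K(x)\phi(x),\qquad\dot{\hat a}=-\Gamma(\Lambda\hat a-\lambda).\tag{23}$$
After time $T$ the sensor may stop or move arbitrarily.

**Proposition 1.** *Under Assumptions 1 and 2, $\mathcal S_T$ is positive definite. For one sensor that knows the centres, the estimate in (23) converges exponentially to $a$.*

*Proof.* If $v^\top\mathcal S_Tv=0$, then $\mathcal K(\cdot)^\top v$ vanishes on $\mathcal P$ by continuity. By (17), $v=0$. Put $\tilde a=\hat a-a$ and $V=\frac12\tilde a^\top\Gamma^{-1}\tilde a$. Then $\dot V=-\tilde a^\top\Lambda\tilde a\le-\tilde a^\top\mathcal S_T\tilde a$ for $t\ge T$. ∎

**Remark 2.** A path through all the centres has length at least $(p-1)h$. For quasi-uniform centres and $B=\mathcal Q$, the threshold in Assumption 2 has order $ph$. Thus the planned tour of [4] can be replaced by any path in $\mathcal Q$ whose trace is longer by a constant factor.

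## IV. Mobile Sensor Network

The sensors communicate over a connected undirected graph with weights $l_{ij}\ge0$ and Laplacian $L$. Let $\zeta>0$.

### A. Convergence from the total length

Sensor $i$ runs the integrators in (23) and the consensus law of [4],
$$\dot{\hat a}_i=-\Gamma(\Lambda_i\hat a_i-\lambda_i)-\zeta\Gamma\sum_jl_{ij}(\hat a_i-\hat a_j).\tag{24}$$

**Proposition 2.** *Under Assumptions 1 and 2, with known centres, every $\hat a_i$ converges exponentially to $a$.*

*Proof.* Let $\tilde a$ stack the errors $\tilde a_i$, and put $V=\frac12\sum_i\tilde a_i^\top\Gamma^{-1}\tilde a_i$. For $t\ge T$,
$$\dot V\le-\tilde a^\top\big(\operatorname{diag}(\Lambda_i(T))+\zeta L\otimes I_p\big)\tilde a,$$
where $I_p$ is the identity matrix. A null vector of this form has equal blocks $v$ with $v^\top\mathcal S_Tv=0$. It is zero by Proposition 1. ∎

### B. The level of excitation

Length alone cannot bound the least eigenvalue of $\mathcal S_T$, since a long path can be folded into a tiny disc. We therefore measure the paths at a finite resolution and ask that they be spread over the region. This form of the condition applies in every dimension.

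**Assumption 3 (blockwise length).** The cube $\mathcal Q$ is partitioned into equal cubic blocks of side $\rho\ge h$, and $0<\varepsilon\le\min(h,\sigma^2/h)$. The sensors have speed at most $\bar v$, and $T\ge\varepsilon/(4\bar v)$. The set $\mathcal P$ contains an $\varepsilon$-separated set $X$ such that
$$\varepsilon^{n-1}\,\#(X\cap\text{block})\ge C_2\,\rho^n/h$$
for every block. Here $C_2=C_2(n,m)$ is fixed in the proof below, and each boundary point is assigned to one block.

In the plane, this asks for length $C_2/h$ per unit area, measured at resolution $\varepsilon$. The arrangement inside each block is free.

**Theorem 2.** *Under Assumption 3, every $\mu$ of class $(m,h)$ supported in $\mathcal Q$ satisfies*
$$\mathcal J(\mu)\ge\eta\,\|\mu\|_*^2,\qquad\eta=\frac\varepsilon{\bar v}\,e^{-C\beta},\qquad\beta=\frac{\rho^2}{\sigma^2}+\frac{\sigma^2}{h\varepsilon}.\tag{25}$$
*If Assumption 1 also holds, the least eigenvalue of $\mathcal S_T$ is at least $\eta/C$. This bound does not depend on $p$, $N$ or $D$.*

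*Proof.* Since $\varepsilon\le h\le\rho$, we have $\beta\ge2$ and $\beta\ge\sigma^2/h^2$.

For $x\in X$, choose a sensor that visits $x$ and a closed subinterval of $[0,T]$ of length $\varepsilon/(4\bar v)$ containing the visit. Let $x'$ minimize $|\phi_\mu|$ over its positions in that interval, so that $|x'-x|\le\varepsilon/4$. The intervals chosen for one sensor are disjoint. The points $x'$ therefore form an $(\varepsilon/2)$-separated set $X'$ with
$$\mathcal J(\mu)\ge\frac\varepsilon{4\bar v}\sum_{y\in X'}\phi_\mu(y)^2.\tag{26}$$

Let $r$ be the least multiple of $\rho$ that is at least $\sigma\sqrt\beta$, or the side of $\mathcal Q$ if that is smaller. Then $h\le r\le2\sigma\sqrt\beta$. Let $K\ge3$ be a constant to be chosen. For each $k$ with $[\mu]_k>0$, put
$$\mu^k=\sum_{|l-k|_\infty\le Kr/\ell}\chi_l(\cdot/\ell)\,\mu.$$
This measure is of class $(m,h)$, agrees with $\mu$ on $\ell I_k$, and has support of diameter at most $CKr$.

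Take a cube of side $r$ that is a union of blocks and meets $\ell I_k$. Its concentric double contains at least $C_2(r/h)(r/\varepsilon)^{n-1}$ points of $X'$. If $C_2$ is large in terms of $K$, this exceeds the bound of Theorem 1 for $\mu^k$ at separation $\varepsilon/2$. So there is $y_k\in X'$ with $|y_k-\ell k|\le Cr$ and
$$|\phi_{\mu^k}(y_k)|\ge e^{-2C_0\beta}\,[\mathcal K_{y_k}\mu]_k.$$

Expand the square in the exponent of $\mathcal K_y$, and use $\|e^f\|_{I_l}\le\exp\|f\|_{I_l}$. With $d=|y-\ell l|$, this gives
$$\|\mathcal K_y(\ell\,\cdot)^{\pm1}\|_{I_l}\le\exp\frac{\mp d^2+C(\ell d+\ell^2)}{\sigma^2}.\tag{27}$$
By (5) and the lower sign in (27),
$$|\phi_{\mu^k}(y_k)|\ge e^{-C_3\beta}[\mu]_k,\tag{28}$$
where $C_3$ does not depend on $K$. For large $K$, the upper sign gives
$$|\phi_\mu(y_k)-\phi_{\mu^k}(y_k)|\le\|\chi\|\sum_{|l-k|_\infty>Kr/\ell}e^{-\ell^2|l-k|^2/(2\sigma^2)}[\mu]_l.\tag{29}$$

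If $r$ is the side of $\mathcal Q$, the right side of (29) is zero. Otherwise $r^2\ge\sigma^2\beta$, and the convolution kernel in (29) has sum at most
$$\|\chi\|e^{-K^2\beta/4}\sum_le^{-\ell^2|l|^2/(4\sigma^2)}\le C\beta^{n/2}e^{-K^2\beta/4}.$$
Fix $K$ so that this is at most $\frac12e^{-C_3\beta}$ for all $\beta\ge2$, and then fix $C_2$. By (28), (29) and Young's inequality,
$$\sum_k\phi_\mu(y_k)^2\ge\tfrac14e^{-2C_3\beta}\|\mu\|_*^2.$$
A point of $X'$ serves as $y_k$ for at most $C(r/h)^n\le C\beta^n$ indices. Together with (26), this proves (25). The eigenvalue bound follows from (6). ∎

## V. Unknown Centres

Now $p$, the centres and the weights are all unknown. We take $m=1$ and write $\mu=\sum_ja^j\delta_{c_j}$ for the true network. Neither Assumption 2 nor Assumption 3 refers to the centres, so the same paths can be used.

### A. Identifiability and stability

**Theorem 3.** *Let Assumption 1 hold. Let $\hat\mu$ be an $h$-separated network in $\mathcal Q$ with any number of centres, or any finite nonnegative measure on $\mathcal Q$.*

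*(i) Under Assumption 2, if $\phi_{\hat\mu}=\phi$ on $\mathcal P$, then $\hat\mu=\mu$.*

*(ii) Under Assumption 3, $\|\hat\mu-\mu\|_*\le E$, where $E=\sqrt{\mathcal J(\hat\mu-\mu)/\eta}$.*

*(iii) In case (ii), suppose that both measures are $h$-separated networks with weights of modulus at least $a_{\min}$, and that $E<a_{\min}/C$. Then they have the same number of centres, and after relabelling,*
$$|\hat a^j-a^j|\le CE,\qquad|\hat c_j-c_j|\le ChE/a_{\min}.$$

*Proof.* By Remark 1, $\hat\mu-\mu$ is of class $(1,h)$. So (i) follows from (17), and (ii) from (25).

For (iii), fix a smooth $\omega$ equal to one for $|c|\le\frac18$ and to zero for $|c|\ge\frac14$. By (5) and (ii), each of the functions
$$\omega\Big(\frac{2(c-c_j)}h\Big),\qquad\omega\Big(\frac{c-c_j}h\Big),\qquad\frac{c-c_j}h\,\omega\Big(\frac{c-c_j}h\Big)$$
has integral of modulus at most $CE$ against $\hat\mu-\mu$. Since $|a^j|>CE$, the first function shows that $\hat\mu$ has a centre within $h/8$ of $c_j$. By separation, it has no other centre within $h/4$. Exchanging the two networks shows that this matching is a bijection. The other two functions give $|\hat a^j-a^j|\le CE$ and $|\hat a^j|\,|\hat c_j-c_j|\le ChE$. ∎

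**Remark 3.** Suppose that the readings carry noise of total $L^2$ norm $\delta$. Under Assumption 3, any $\hat\mu$ as in Theorem 3 that fits them at least as well as $\mu$ has $E\le2\delta/\sqrt\eta$.

### B. An adaptive law for positive weights

Sensor $i$ keeps a density $\hat a_i(t,\cdot)$ on $\mathcal Q$, a kernel $\Lambda_i(t)$ on $\mathcal Q\times\mathcal Q$, and a function $\lambda_i(t)$ on $\mathcal Q$. The kernel acts on densities and measures by integration in its second variable. Let $s=1$ on $[0,T]$ and $s=0$ afterwards, and let $\gamma>0$. Starting from $\Lambda_i=0$, $\lambda_i=0$ and $\hat a_i\equiv1$, run
$$\begin{aligned}
\dot\Lambda_i&=s\,\mathcal K_{x_i}\otimes\mathcal K_{x_i}-\zeta\sum_jl_{ij}(\Lambda_i-\Lambda_j),\\
\dot\lambda_i&=s\,\phi(x_i)\,\mathcal K_{x_i}-\zeta\sum_jl_{ij}(\lambda_i-\lambda_j),\\
\dot{\hat a}_i&=-\gamma\,\hat a_i\,(\Lambda_i\hat a_i-\lambda_i).
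\end{aligned}\tag{30}$$
The estimate $\hat\mu_i(t)$ is the measure with density $\frac2t\int_{t/2}^t\hat a_i(\tau,\cdot)\,d\tau$. The law uses neither $p$ nor $h$.

**Theorem 4.** *Let Assumption 1 hold with all $a^j>0$, and let the graph be connected. Then (30) has a solution for all $t\ge0$. Under Assumption 2, every $\hat\mu_i(t)$ converges weakly to $\sum_ja^j\delta_{c_j}$. Under Assumption 3,*
$$\|\hat\mu_i(t)-\mu\|_*=O\big(\sqrt{(\log t)/t}\big),$$
*with a constant that depends on the problem data.*

*Proof.* Let $w_{ij}(t)\in[0,1]$ be the entries of $e^{-\zeta Lt}$. By connectedness, $w_{ij}(t)\ge w_0>0$ for $t\ge1$. Solving the first two equations gives
$$\Lambda_i(t)=\sum_j\int_0^{\min(t,T)}w_{ij}(t-\tau)\,\mathcal K_{x_j(\tau)}\otimes\mathcal K_{x_j(\tau)}\,d\tau,\qquad\lambda_i=\Lambda_i\mu.$$
Fix $i$, and let $\langle\cdot,\cdot\rangle_t$ be the semidefinite form on measures with kernel $\Lambda_i(t)$. Then $\langle\nu,\nu\rangle_t\le\mathcal J(\nu)$ always, and $\langle\nu,\nu\rangle_t\ge w_0\mathcal J(\nu)$ for $t\ge T+1$.

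The third equation is locally Lipschitz on the continuous functions on $\mathcal Q$, and it preserves strict positivity. The kernel $\Lambda_i$ is pointwise nonnegative, so $\dot{\hat a}_i\le\gamma\lambda_i\hat a_i$. Hence the solution is global.

For small $\xi$, let $f$ be the density obtained by spreading each mass $a^j$ uniformly over a cube of side $\xi$ in $\mathcal Q$ that contains $c_j$. Then $\mathcal J(f-\mu)=O(\xi^2)$. Consider
$$V=\int_{\mathcal Q}\Big(f\log\frac f{\hat a_i}-f+\hat a_i\Big)dc\ge0.$$
We have $V(0)=O(\log(1/\xi))$ and
$$\dot V=-\gamma\langle\hat a_i-f,\hat a_i-\mu\rangle_t\le-\frac\gamma2\langle\hat a_i-\mu,\hat a_i-\mu\rangle_t+\frac\gamma2\mathcal J(f-\mu).$$
Integrate over $[0,t]$ with $t\ge2T+2$, and use the convexity of $\mathcal J$. This gives
$$\mathcal J(\hat\mu_i(t)-\mu)\le\frac{4V(0)}{\gamma w_0t}+\frac2{w_0}\mathcal J(f-\mu).\tag{31}$$
With $\xi=t^{-1/2}$, the right side is $O((\log t)/t)$. Under Assumption 3, Theorem 3(ii) gives the stated rate.

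The kernel $\mathcal K_x(c)$ is bounded below on $\mathcal P\times\mathcal Q$, so (31) also bounds the masses of $\hat\mu_i(t)$. Every weak limit point is a nonnegative measure whose field equals $\phi$ on $\mathcal P$. Under Assumption 2 it equals $\mu$, by Theorem 3(i). ∎

**Remark 4.** For a finite implementation, run (30) on the nodes of a subdivision of $\mathcal Q$ into cubes of side $\xi$, with sums in place of integrals. In the proof, let $f$ distribute each $a^j$ to the neighbouring nodes with the multilinear interpolation weights. Then $\mathcal J(f-\mu)=O(\xi^4)$. Under Assumption 3, (31) gives $\limsup_t\|\hat\mu_i(t)-\mu\|_*=O(\xi^2)$. Refining the grid requires no additional travel.

## VI. Examples and Lower Bounds

### A. Optimality of the length threshold

**Proposition 3.** *Let $f_1,\dots,f_p$, with $p\ge2$, be linearly independent real analytic functions on $\mathbb R^n$, and let $B$ be a cube of side $r$. Some nonzero linear combination has a zero set of area at least $p^{1/n}r^{n-1}/C$ in $B$.*

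*Proof.* Divide $B$ into $l^n$ equal cubes $B_i$, where $l=\lfloor(p-1)^{1/n}\rfloor$. The map
$$a\mapsto\Big(\int_{B_i}\operatorname{sign}\sum_ja^jf_j\Big)_i$$
is odd on the unit sphere of $\mathbb R^p$. It is continuous because the zero sets have volume zero. By the Borsuk–Ulam theorem, some combination is positive on exactly half of each $B_i$. By the relative isoperimetric inequality, its zero set has area at least $(r/l)^{n-1}/C$ in the interior of each $B_i$. Sum over $i$. ∎

In the plane, this zero set meets $B$ in finitely many arcs and points, so a finite team can trace it without being exciting. Quasi-uniform Gaussians of any common width therefore have the smallest threshold, up to a constant, among all analytic models with $p$ linear parameters.

The order is also sharp for one sensor. Take the centres $\{0,h,\dots,(l-1)h\}^2$, so that $p=l^2$. A nonzero combination $f$ of the $l$ corresponding one-dimensional Gaussians can be made to vanish at any $l-1$ points. The network $f(x^1)f(x^2)$ then vanishes on a connected mesh of length $2(\sqrt p-1)r$ in the square, and one sensor can trace it.

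### B. Optimality of the exponent for wide kernels

Let $\sigma\ge h$ and $\rho\le\sigma^2/h$, and let $\varepsilon$ be a small fixed multiple of $h$. Parallel passes at spacing $\varepsilon$ are one way to meet Assumption 3. The exponent $\beta$ in (25) then has order $\sigma^2/h^2$.

No motion improves this order in general, apart from the factor $NT$. Put $j=\lfloor\sigma^2/(22h^2)\rfloor$, and suppose that $j\ge1$ and that the centres include a row of $j+1$ points at spacing $h$. Give these points the weights $(-1)^i\binom ji$. The field is a $j$-th difference of a Gaussian, so Cauchy's estimate gives
$$|\phi|\le(2ejh^2/\sigma^2)^{j/2}\le2^{-j}.$$
The least eigenvalue of $\mathcal S_T$ is therefore at most $NT\,4^{-j}$.

### C. Random centres

Take $p$ independent uniform centres in the unit square, and put $h=p^{-1/2-1/m}$. The probability that $m+1$ of them lie in a set of diameter less than $h$ is at most $p^{m+1}(\pi h^2)^m=\pi^m/p$. Outside this event, every choice of weights is of class $(m,h)$. By Theorem 1, traced length greater than $Cp^{1/2+1/m}r$ then guarantees excitation, simultaneously for all paths and all $\sigma$.

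### D. Unequal widths

The bound (17) fails without a common width. Take quasi-uniform centres $c_j=(u_j,v_j)\in[1,2]^2$ with distinct ratios $t_j=v_j/u_j$. Give them widths $\sigma_j^2=ru_j$, which differ by a factor of at most two. At $x=r(y_1,y_2)$, the $j$-th Gaussian is a positive multiple of
$$\exp\big(2y_1+2t_jy_2-r|y|^2/u_j\big).$$
Some combination of the functions $e^{2t_jy_2}$ alternates in sign at $p$ values of $y_2$ in $[0,1]$. For small $r$, the corresponding network has at least $p-1$ zeros on every vertical segment across $[0,r]^2$. Its zero set in that square has length at least $(p-1)r$.

## VII. Conclusion

For planar Gaussian fields with separated centres and a common width, tracing enough length guarantees excitation and determines the centres. For quasi-uniform centres, the required length has the best possible order. A blockwise condition gives stability independent of the number of centres, in every dimension.

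The constants are not explicit, because Lemma 5 uses compactness, and useful numerical values remain to be found. The adaptive law for unknown centres needs positive weights, and the rate proved for it is algebraic. For signed weights we have proved identifiability and stability, but have not given a globally convergent law.
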